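# Exactly Invisible Causal IPD-QIM Watermarking of Renewal Traffic: Step Ceilings and Overflow Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal quantization-index-modulation (QIM) watermark writes one bit into each inter-packet delay (IPD) by holding packets back. Cao, Cheng and Liu showed that its buffer is stable when the step $\Delta$ is below four times the mean IPD $\mu_d$. Its output, however, lies on a lattice and is easy to recognize. We ask which steps remain usable if the output must have exactly the law of the input. We consider i.i.d. IPDs with finite mean and a known, positive, continuous density, and keyed embedders that use no look-ahead and give every bit a jitter margin $\Delta/4$. For long-tailed or log-convex densities, including the lognormal and the exponential, an invisible embedder with stationary dwell exists if and only if $\Delta$ is less than twice the length of the shortest interval of probability $1/2$. For superexponential tails, none exists at any step. For log-convex densities the ceiling is twice the median, and we determine the optimal decay rate of the overflow probability. We also classify the stable invisible embedders that round up to the next codeword. Their dwell must be exactly exponential, and on Poisson traffic their ceiling is $1.146\ldots\mu_d$, against $2\ln2\,\mu_d$ for the best embedder. The classification rests on a converse of Burke's theorem for causal delays with an exponential moment.

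## I. Introduction

A flow watermark lets an operator recognize an encrypted flow downstream by a pattern written into its timing. The embedder is a relay. It cannot send a packet that has not arrived, so every change it makes is paid for in *dwell*, the time a packet spends in its buffer.

Cao, Cheng and Liu [1] studied this cost for QIM, in which each output IPD is rounded up to one of two interleaved lattices of step $\Delta$. They obtained the operating window $\Delta\in[c\sigma_\xi,4\mu_d)$. The lower end protects each bit against channel jitter of standard deviation $\sigma_\xi$, and the upper end keeps the dwell stable. The window does not address a third requirement: the traced party should be unable to tell that the flow is marked.

This requirement appears to conflict with stability. The buffer in [1] is stable because, when it is deep, packets leave faster than they arrive. Invisible output must look like ordinary traffic throughout. If the output IPDs are simply drawn afresh from the background law, the dwell becomes a random walk with zero drift. Schemes of this kind [6], [7] accordingly store about $\sqrt n$ packets to mark a flow of $n$ packets.

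We ask three questions. (i) For which steps can a stable embedder leave the law of the traffic exactly unchanged? (ii) How rare can overflow then be? (iii) Can the round-up rule of [1] achieve this with a suitable random codebook? We answer them for i.i.d. backgrounds and keyed embedders without look-ahead, under Assumptions 1 and 2 below.

Our contributions are as follows.

1. **The invisible window** (Theorem 5). Let $H_d$ be the length of the shortest interval holding half of the IPD distribution. For long-tailed or log-convex densities, stable invisible embedding is possible exactly when $\Delta<2H_d$. For superexponential tails it is never possible.
2. **The optimal overflow exponent** (Theorem 4). For log-convex densities, the best exponent is the exponential tilt that moves the median of the background to $\Delta/2$. On Poisson traffic it equals $2\ln2/\Delta-1/\mu_d$.
3. **Classification of invisible round-up rules** (Theorems 6–8). The stable ones form a one-parameter family of void probabilities and have exponential dwell. On Poisson traffic they exist exactly when $\Delta<x^*\mu_d$, where $x^*=1.146\ldots$ solves $e^x=2+x$.

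Section II reviews earlier work and Section III sets up the model. Section IV contains the results and proofs. Section V evaluates them on the backgrounds used in [1], and Section VI concludes.

## II. Related Work

### A. Invisible flow watermarking

Wang and Reeves [2] used quantized IPDs for traceback, and Peng, Ning and Reeves [3] showed that such marks can be detected. Sellke et al. [4] and Liu et al. [5] built undetectable timing channels for i.i.d. traffic by passing keyed uniform variables through the inverse distribution function. Their sender generates its own packets and so has no buffer to stabilize. One component of the codebook in Theorem 5 uses their idea.

For a relay, Soltani et al. [6], [7] first slow the flow to build a backlog and then replay a random codeword. The backlog grows with the flow length, and invisibility is approximate. Ezzeddine and Moulin [8] embed through a Geo/Geo/1 queue, which preserves a memoryless input exactly, and derive achievable coding rates.

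### B. Quantization index modulation

QIM is due to Chen and Wornell [9]. Their distortion-compensated version replaces lattice points by intervals, as our codebooks do. Randomizing the step of a dithered lattice to obtain a prescribed error law appears in Hegazy and Li [12]. Limits of distribution-preserving embedding without a delay-only constraint are given by Wang and Moulin [10] and He et al. [11].

### C. Queues that preserve their input

Burke [13] showed that a stationary M/M/1 queue has Poisson output, and that its state is independent of past departures. Li, Khisti and Mahajan [14], studying smart meters, gave a battery policy whose output has the law of an arbitrary i.i.d. input. Lemma 1 is their policy written for dwell.

In the converse direction, Croydon and Sasada [15] showed that invariance of an i.i.d. law forces the Burke property for dynamics built from local bijections. Theorem 6 replaces invertibility by a moment condition and allows randomization and memory. Exponential tilting, which appears in Theorem 7, also describes the invariant rate functions of Ganesh, O'Connell and Prabhakar [16].

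### D. Feasibility of invisible causal QIM

The fixed lattice of [1] gives stability and a margin on every bit, but is visible. The schemes of [4]–[7] hide the mark, but either generate their own traffic or need a growing buffer. The mechanisms of [8], [14] are stable and preserve the law, but do not make each IPD decodable. We know of no earlier result that obtains all three properties or determines when they are compatible.

## III. A Queueing Model of the Keyed Causal Embedder

Table I lists the main symbols. Where possible they are those of [1].

**Table I. Main symbols.**

| Symbol | Meaning |
|---|---|
| $d_i,\ d_i'$ | input and output IPD |
| $F,\ f,\ \bar F$ | law, density and tail of $d_i$ |
| $\mu_d,\ m_d,\ H_d$ | mean, median and shortest-half length of $F$ |
| $F_\alpha,\ f_\alpha,\ \bar F_\alpha$ | tilted law, with $f_\alpha(x)\propto e^{-\alpha x}f(x)$ |
| $\Delta,\ h=\Delta/2$ | step and codeword separation |
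| $\delta_i,\ B$ | dwell and buffer budget |
| $z_i=d_i-\delta_{i-1}$ | signed effective interval |

### A. Codebooks and the dwell recursion

For packet $i$, the embedder and the detector share a secret key $K_i$. A *codebook of step $\Delta>0$* assigns measurably to each key $K$ two closed sets $Q_0(K),Q_1(K)\subset[0,\infty)$ at distance at least $h=\Delta/2$. An *embedder* sends bit $w_i$ by choosing, possibly at random, an output IPD with

$$d_i'\in Q_{w_i}(K_i),\qquad \delta_i=\delta_{i-1}+d_i'-d_i=d_i'-z_i\ge0. \tag{1}$$

We write $Q=Q_w(K)$ for the set in use. A *round-up embedder* has unbounded sets and always takes the first feasible codeword:

$$d_i'=q_i(z_i^+),\qquad q_i(x)=\min\bigl(Q_{w_i}(K_i)\cap[x,\infty)\bigr). \tag{2}$$

The rule of [1] is (2) with $Q_0=\Delta\mathbb N_0$ and $Q_1=Q_0+\Delta/2$.

### B. Invisibility, stability and the budget

An embedder is *invisible* if $d_1',d_2',\dots$ are i.i.d. with law $F$. An observer who sees only the output IPDs then has no test better than chance, however long the flow.

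An embedder is *stable* if $(\delta_{i-1},d_i,d_i')_{i\ge1}$ is stationary with finite dwell. In particular, the first packet is held for a time $\delta_0$ drawn from the steady state. The *overflow exponent* of a stable embedder is

$$\liminf_{B\to\infty}-\frac1B\ln\mathbb P(\delta_0>B).$$

### C. Basic assumptions

The following hold throughout Section IV, except in Theorem 6, which states its own hypotheses.

**Assumption 1 (Background IPD).** The $d_i$ are i.i.d. with a known law $F$ of finite mean. Its density $f$ is positive and continuous on $(0,\infty)$.

**Assumption 2 (Keys, bits and causality).** The triples $(d_i,K_i,w_i)$ are i.i.d. with independent components, and the bits are fair. For each $i\ge0$, the triples with index above $i$ are jointly independent of
$$\mathcal F_i=\sigma\bigl(\delta_0,(d_j,K_j,w_j,d_j')_{j\le i}\bigr).$$

Thus, as in [1], a send time does not depend on later arrivals, keys or bits. Fair bits are no restriction for our constructions. Adding to the key a fair coin that swaps $Q_0$ and $Q_1$ makes them stable and invisible for every fixed bit string.

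The shortest-half length, a classical measure of scale [18], is
$$H_d=\min\{|I|: I\text{ an interval},\ F(I)\ge\tfrac12\}.$$
We distinguish three classes of background.

- The density is *long-tailed* if $f(x+t)/f(x)\to1$ as $x\to\infty$, locally uniformly in $t$. Examples are the lognormal, the Lomax, and the Weibull with shape below 1.
- The density is *log-convex* if $\ln f$ is convex. Examples are the exponential and its mixtures. Such a density is decreasing, so $H_d=m_d$.
- The tail is *superexponential* if $\bar F(x+t)/\bar F(x)\to0$ for each $t>0$. An example is the Weibull with shape above 1.

## IV. Invisible Embeddability and the Operating Window of $\Delta$

We first recall the decoding floor. We then reduce invisibility to a property of the codebook and derive necessary conditions. Two constructions meet these conditions and give the overflow exponent and the window. The last subsection treats round-up embedders.

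### A. Decoding feasibility

The detector reports whichever of $Q_0(K_i)$ and $Q_1(K_i)$ is nearer to the received IPD. It is correct whenever the jitter is below $\Delta/4$ in absolute value. For Gaussian jitter, the error probability per bit is therefore at most $\epsilon$ once $\Delta\ge c\sigma_\xi$, where $c=4\bar\Phi^{-1}(\epsilon/2)$ and $\bar\Phi$ is the standard normal tail. This is the sufficient floor of [1], and it applies to every codebook of step $\Delta$.

### B. Balance identity and necessary conditions

A codebook *carries* a law $P$ if $(K,w)$ can be coupled with a variable $X\sim P$ so that $X\in Q_w(K)$ almost surely. The laws carried by one codebook form a convex set.

For a bounded probability density $\nu$ on $[0,\infty)$, extended by zero, define

$$\zeta(z)=\int f(x)\nu(x-z)\,dx,\qquad P_z(dx)=\frac{f(x)\nu(x-z)}{\zeta(z)}\,dx\quad\text{when }\zeta(z)>0. \tag{3}$$

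**Lemma 1 (Balance identity, after [14]).** *Suppose that $\delta_0\sim\nu$, and that $d_i'$ has law $P_{z_i}$ given $(\mathcal F_{i-1},d_i)$. Then the outputs are i.i.d. with law $F$, and the dwell is stationary with density $\nu$. If one codebook carries every $P_z$, by couplings measurable in $z$, this defines a stable invisible embedder.*

*Proof.* Suppose that $\delta_{i-1}\sim\nu$ is independent of the earlier outputs. Given those outputs, $z_i$ has density $\zeta$, so $(d_i',z_i)$ has density $f(x)\nu(x-z)$. Hence $(d_i',\delta_i)$ has density $f(x)\nu(y)$. Induction proves the claim about the outputs. It also shows that $\nu$ is invariant for the time-homogeneous chain $(\delta_i)$.

For the last claim, draw $d_i'$ from the conditional law of $X$ given $(K_i,w_i)$ in the coupling for $P_{z_i}$. Since $(K_i,w_i)$ is independent of $(\mathcal F_{i-1},d_i)$, the output has the required conditional law. ∎

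The detector does not know $z_i$. The difficulty is therefore to find a single codebook that serves all $z$ at once. The next lemma limits what any embedder can do, whether or not it has the form (3).

**Lemma 2 (Necessary conditions).** *Consider an invisible embedder of step $2h$, and let $I$ be any interval of length $h$.*

*(a) $F(I)<1/2$.*

*(b) If $s>0$ and $\mathbb Ee^{s\delta_0}<\infty$, then $F_s(I)\le1/2$.*

*(c) If the embedder is stable, then $\inf_{x\ge0}\bar F(x+h/2)/\bar F(x)>0$.*

*Proof.* We may take $I$ half-open, so that it meets at most one of the two sets. Let $j_I(K)$ be the index of that set, or $0$ if there is none. Then $d_i'\in I$ implies the event $A_i=\{w_i=j_I(K_i)\}$. The $A_i$ have probability $1/2$ and are independent of each other and of $(\delta_0,d_1,d_2,\dots)$.

(a) Since $d_1'\ge z_1$ and $z_1$ is unbounded above,
$$F(I)\le\mathbb P(A_1,\ z_1\le\sup I)=\tfrac12\,\mathbb P(z_1\le\sup I)<\tfrac12 .$$

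(b) By (1), $\sum_{i\le n}d_i'\ge\sum_{i\le n}d_i-\delta_0$. Therefore
$$\mathbb E\prod_{i\le n}e^{-sd_i'}\bigl(1+\mathbf 1[d_i'\in I]\bigr)\le\mathbb E\Bigl[e^{s\delta_0}\prod_{i\le n}e^{-sd_i}\bigl(1+\mathbf 1_{A_i}\bigr)\Bigr].$$
Both sides factorize. Dividing by $(\mathbb Ee^{-sd_1})^n$ gives $(1+F_s(I))^n\le(3/2)^n\,\mathbb Ee^{s\delta_0}$. Let $n\to\infty$.

(c) Let $a$ be the common essential infimum of $\delta_0$ and $\delta_1$. If $\delta_1<a+h$, then $d_1'\in[z_1+a,z_1+a+h)$. Given $(\delta_0,d_1,K_1)$, at most one value of $w_1$ permits this. Hence $\mathbb P(\delta_1\ge a+h\mid\delta_0,d_1)\ge1/2$, and
$$\bar F(x+\tfrac h2)\ge\mathbb P\bigl(d_1>x,\ \delta_0\le a+\tfrac h2,\ \delta_1\ge a+h\bigr)\ge\tfrac12\,\mathbb P(\delta_0\le a+\tfrac h2)\,\bar F(x).$$
The last probability is positive. ∎

The weak form of (a), $F(I)\le1/2$, uses only that the bit is fair and independent of the key. It also holds for correlated traffic and for a sender that generates its own packets.

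### C. The optimal overflow exponent

An interval of length $\ln2$ holds half of the law $\mathrm{Exp}(1)$, so no codebook with larger separation carries that law. We show that this separation can be achieved for all its translates simultaneously.

We use Artstein's theorem [17]. It states that a nonempty random compact set $C\subset\mathbb R$ can be coupled with $X\sim P$ so that $X\in C$ if and only if $\mathbb P(C\subset O)\le P(O)$ for every open set $O$. When $C$ is an interval, it suffices to check open intervals $O$, because $C\subset O$ places $C$ in one component of $O$.

**Lemma 3 (A codebook for the exponential law).** *There is a random pair of closed sets $\tilde Q_0,\tilde Q_1\subset\mathbb R$ at distance $\ln2$ that carries $y+\mathrm{Exp}(1)$ for every $y\in\mathbb R$, measurably in $y$.*

*Proof.* Put $g=\ln2$ and $b=1-g$. Let $\pi$ be the law with an atom $1-2b$ at $0$ and density $4be^{-2\ell}$ on $\ell>0$. Then
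$$\int(\ell-x)^+\pi(d\ell)=be^{-2x},\qquad x\ge0. \tag{4}$$
The key draws $\ell$ from the probability law $(g+\ell)\pi(d\ell)$, sets $a=g+\ell$, and draws $U$ uniformly from $[0,2a)$. Define
$$\tilde Q_w=U+wa+2a\mathbb Z+[0,\ell].$$
These sets are at distance $g$. Their joint law is translation invariant, so it suffices to treat $y=0$ and translate the coupling.

Let $T$ be the point of $U+a\mathbb Z$ in $[-\ell,g)$, and put $Y=T+\ell$. The pair $(Y,\ell)$ has law $\mathbf 1[0\le y<g+\ell]\,dy\,\pi(d\ell)$. In particular, $T$ and $Y$ have densities at most 1.

The cells starting at $T$ and at $T+a=g+Y$ belong to different sets. So, according to a fair coin independent of $(T,\ell)$, the set in use contains either
$$C_1=[T,Y]\cap[0,g]\qquad\text{or}\qquad g+C_2,\quad\text{where }C_2=[Y,Y+\ell].$$
The law $\mathrm{Exp}(1)$ is the equal mixture of the density $2e^{-x}$ on $[0,g]$ and the law $g+\mathrm{Exp}(1)$. It remains to select the first of these from $C_1$, and $\mathrm{Exp}(1)$ from $C_2$.

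*The set $C_1$.* An open interval $O$ that does not contain $[0,g]$ omits $0$ or $g$. If it omits $0$, then $C_1\subset O$ forces $T\in O\cap[0,g]$. If it omits $g$, then $C_1\subset O$ forces $Y\in O\cap[0,g]$. In both cases $\mathbb P(C_1\subset O)\le|O\cap[0,g]|$. This suffices because $2e^{-x}\ge1$ on $[0,g]$.

*The set $C_2$.* We may take $O=(y_1,y_2)$ with $0\le y_1<y_2<\infty$. Put $s=g-y_1$ and $t=y_2-y_1$. Artstein's condition becomes
$$N(s,t):=\int\min(s+\ell,\,t-\ell)^+\,\pi(d\ell)\le\tfrac12e^s(1-e^{-t}). \tag{5}$$
For $s<0$, memorylessness gives $N(s,t)=e^{2s}N(0,t+s)\le e^sN(0,t)$, so (5) follows from the case $s=0$. For $s>t$ we have $N(s,t)=N(t,t)$, so (5) follows from the case $s=t$.

Now let $0\le s\le t$. The integrand equals $s+\ell-2(\ell-\frac{t-s}2)^++(\ell-t)^+$, and (4) gives
$$N(s,t)=s+b\,(1-2e^su+u^2),\qquad u=e^{-t}\in[0,e^{-s}].$$
This is convex in $u$, while the right side of (5) is affine in $u$. It is enough to check the two endpoints.

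At $u=0$, (5) reads $1+(s-g)\le e^{s-g}$, which is true. At $u=e^{-s}$, it reads
$$\phi(s):=\tfrac12(e^s-1)-s+b(1-e^{-2s})\ge0 .$$
We have $\phi(0)=0$. By the arithmetic–geometric mean inequality,
$$\phi'(s)=\tfrac14e^s+\tfrac14e^s+2be^{-2s}-1\ge\tfrac32b^{1/3}-1>0,$$
because $b=0.306\ldots>8/27$. ∎

**Theorem 4 (Optimal overflow exponent).**

*(a) Suppose that $\alpha>0$ satisfies*
$$\bar F_\alpha(x+\Delta/2)\ge\tfrac12\bar F_\alpha(x)\quad\text{for all }x\ge0. \tag{6}$$
*Then there is a stable invisible embedder of step $\Delta$ with $\mathbb P(\delta_0>B)=e^{-\alpha B}$.*

*(b) Let $f$ be log-convex and $\Delta<2m_d$. Let $\alpha^*>0$ be the unique tilt for which $F_{\alpha^*}$ has median $\Delta/2$. The largest overflow exponent of a stable invisible embedder of step $\Delta$ is $\alpha^*$, and it is attained with exponential dwell.*

*Proof.* (a) Take $\nu=\mathrm{Exp}(\alpha)$ in (3). Then $P_z$ is $F_\alpha$ conditioned on $[z^+,\infty)$. The map $\Lambda=-\ln\bar F_\alpha$ is an increasing homeomorphism of $[0,\infty)$, and it sends $P_z$ to $\Lambda(z^+)+\mathrm{Exp}(1)$. By Lemma 3, the sets
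$$Q_w=\Lambda^{-1}\bigl(\tilde Q_w\cap[0,\infty)\bigr)$$
carry every $P_z$. Condition (6) says that $\Lambda(x+h)-\Lambda(x)\le\ln2$, so these sets are at distance at least $h$. Apply Lemma 1.

(b) As $\alpha$ runs over $[0,\infty)$, $F_\alpha[0,h]$ increases continuously and strictly from $F[0,h]<1/2$ towards $1$. This defines $\alpha^*$.

By Hölder's inequality, $\bar F_{\alpha^*}(x)=\int_0^\infty f_{\alpha^*}(x+t)\,dt$ is log-convex. Hence $\Lambda$ is concave, and $\Lambda(x+h)-\Lambda(x)\le\Lambda(h)=\ln2$. Part (a) therefore applies with $\alpha^*$.

A larger exponent would give $\mathbb Ee^{s\delta_0}<\infty$ for some $s>\alpha^*$. Since $F_s[0,h]>1/2$, this contradicts Lemma 2(b). ∎

On Poisson traffic, $\alpha^*=2\ln2/\Delta-1/\mu_d$. The embedder above then has mean dwell $\mu_d\,\rho/(1-\rho)$, where $\rho=\Delta/(2\ln2\,\mu_d)$.

Lemma 2(b) also rules out bounded dwell, since $F_s[0,h]\to1$ as $s\to\infty$. A hard budget $B$ must therefore cost some bits, but it need not cost invisibility. Start the embedder of Theorem 4(a) from $\nu$ conditioned on $[0,B]$. Whenever the chosen codeword would overflow, send instead a fresh sample of $P_z$ conditioned on $x\le z+B$. This is the rule (3) for the conditioned density, so the output is still exactly i.i.d. with law $F$. The density of $z_i$ is now at most $\zeta/(1-e^{-\alpha B})$, so a bit is lost with probability at most $1/(e^{\alpha B}-1)$.

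### D. The invisible window

Condition (6) can fail well below $2H_d$, as it does for the lognormal baseline of [1]. To reach the ceiling for long-tailed densities, we use a dwell law that keeps the buffer away from zero.

**Theorem 5 (Invisible embeddability).**

*(a) If $f$ is long-tailed or log-convex, a stable invisible embedder of step $\Delta$ exists if and only if $\Delta<2H_d$. It can then be chosen with a positive overflow exponent.*

*(b) If the tail of $F$ is superexponential, no stable invisible embedder exists for any $\Delta>0$.*

*Proof.* Part (b) follows from Lemma 2(c), and necessity in (a) from Lemma 2(a). Theorem 4 gives sufficiency for log-convex $f$. Now let $f$ be long-tailed and $h<H_d$. Then $\gamma:=\max_{|I|=h}F(I)<1/2$.

*Step 1: a periodic codebook.* Let
$$\Pi_w=U+2hw+4h\mathbb Z+[0,h],$$
with $U$ uniform on $[0,4h)$. These sets are at distance $h$. Call a law *flat* if it is uniform modulo $4h$. We claim that this codebook carries $\frac34W+\frac14R$ for every flat law $W$ and every law $R$.

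Draw $Y\sim R$ independently. Let $V$ be the distance from $Y$ to the next left endpoint of a cell of $\Pi_w$. It is uniform on $[0,4h)$ and independent of $Y$. If $V\ge3h$, then $Y\in\Pi_w$, and we output $Y$. Otherwise $Y+4V/3$ lies in $\Pi_w$ and is uniform modulo $4h$, and we output a sample of $W$ conditioned on this residue. This proves the claim. Taking $R=W$ shows that $W$ itself is carried.

*Step 2: the full codebook.* Let $W_0$ be uniform on $[h,5h]$. Choose $\kappa\in(0,1)$ with $F\ge\kappa W_0$ as measures and $\gamma<(1-\kappa)^2/2$. Put $\eta=\kappa/(3+\kappa)$.

Take any $M\ge5h$ with $F[0,M]\ge1-\kappa$, and let $F^M$ be $F$ conditioned on $[0,M]$. Then
$$F^M=(1-\kappa)G+\kappa W_0$$
for an atomless law $G$ on $[0,M]$. Every interval of length $h$ has $G$-mass at most $\gamma/(1-\kappa)^2<1/2$.

With $V'$ uniform on $(0,\frac12)$, let $X_w$ be the $(V'+w/2)$-quantile of $G$. Then $X_1-X_0>h$, and $X_w\sim G$ for a fair bit $w$. The key chooses
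$$Q_w=\begin{cases}\Pi_w\cap[0,\infty)&\text{with probability }4\eta,\\[2pt] \{X_w\}\cup\bigl(\Pi_w\cap[M+h,\infty)\bigr)&\text{with probability }1-4\eta.\end{cases}$$
This codebook has step $2h$. For any law $R$ on $[0,\infty)$ and any flat $W$ on $[M+h,\infty)$, it carries both
$$(1-4\eta)G+3\eta W_0+\eta R=(1-\eta)F^M+\eta R$$
and
$$(1-4\eta)W+3\eta W+\eta R=(1-\eta)W+\eta R .$$
By convexity, it carries every law $P$ on $[0,\infty)$ for which
$$P\ge uF^M+vW,\qquad u,v\ge0,\quad u+v\ge1-\eta, \tag{7}$$
with such a $W$. Note that $\eta$ does not depend on $M$.

*Step 3: the dwell law.* Put $\tau=\eta/4$. Choose $M$ so large that $F[M,M+h]\le\tau F[0,M]$, and that $f$ varies by a factor at most $e^\tau$ on each subinterval of $[M,\infty)$ of length $4h$. Put $\alpha=\tau/(M+h)$ and
$$\nu(y)\propto e^{-\alpha|y-L|},\qquad y\ge0,$$
where $L>M+h$ is chosen below. On a subinterval of $[z,\infty)$ of length at most $M+h$, the function $\nu(\cdot-z)$ varies by a factor at most $e^\tau$. We verify (7) for each $P_z$.

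Cut $[\max(z,M+h),\infty)$ into blocks of length $4h$. On each block, the density of $P_z$ is at least $e^{-2\tau}$ times its average over the block. So on this half-line $P_z\ge vW$, where $W$ is flat and $v=e^{-2\tau}P_z[M+h,\infty)$.

If $z\le0$, then on $[0,M]$ we have $P_z\ge uF^M$ with $u=e^{-\tau}P_z[0,M]$. The remaining mass is $P_z[M,M+h]\le\tau e^\tau\le2\tau$.

If $z>0$, take $u=0$. The remaining mass $P_z[0,M+h]$ vanishes for $z\ge M+h$. For $0<z<M+h$, the function $\nu(x-z)$ is proportional to $e^{\alpha x}$ on $[z,L]$, so
$$P_z[0,M+h]\le\frac{e^\tau}{\int_{M+h}^Le^{\alpha x}f(x)\,dx}.$$
A long-tailed density satisfies $e^{\alpha x}f(x)\to\infty$. We can therefore choose $L$, independently of $z$, to make this bound at most $2\tau$.

In every case $u+v\ge e^{-2\tau}(1-2\tau)\ge1-\eta$. All the decompositions are measurable in $z$, so Lemma 1 applies. The overflow exponent is $\alpha>0$. ∎

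Together with the decoding floor, Theorem 5(a) gives the invisible operating window for long-tailed or log-convex backgrounds:
$$\Delta\in[\,c\sigma_\xi,\ 2H_d\,). \tag{8}$$
The ceiling $4\mu_d$ of [1] depends on the mean of the IPDs, whereas this one depends on their concentration.

For these backgrounds, being a relay does not lower the ceiling, since even a sender that generates its own packets needs $\Delta\le2H_d$. For superexponential tails, being a stable relay removes the window altogether.

### E. Invisible round-up rules

The embedders above sometimes pass over the nearest codeword. To see whether this is necessary, we first show that the independence found in Lemma 1 is forced.

**Theorem 6 (Converse of Burke's theorem).** *Let $(d_i,d_i',\delta_i)_{i\in\mathbb Z}$ be a stationary nonnegative sequence with $\delta_i=\delta_{i-1}+d_i'-d_i$. Suppose that $d_1$ is independent of $(\delta_0,d_0',d_{-1}',\dots)$, that the $d_i'$ are i.i.d., and that $\mathbb Ee^{s\delta_0}<\infty$ for some $s>0$. Then $\delta_0$ is independent of $(d_0',d_{-1}',\dots)$, and $d_1'$ has the law of $d_1$.*

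*Proof.* Let $\mathcal G_i=\sigma(d_j':j\le i)$. For small $s>0$, put
$$u_i(s)=\mathbb E[e^{s\delta_i}\mid\mathcal G_i]-\mathbb Ee^{s\delta_0}=\sum_{k\ge1}\frac{s^k}{k!}v_{i,k},\qquad v_{i,k}=\mathbb E[\delta_i^k\mid\mathcal G_i]-\mathbb E\delta_0^k .$$
The series converges absolutely in $L^1$. Conditioning the identity $e^{-sd_1'}e^{s\delta_1}=e^{-sd_1}e^{s\delta_0}$ on $\mathcal G_0$ gives
$$\mathbb E[e^{-sd_1'}u_1(s)\mid\mathcal G_0]-u_0(s)\,\mathbb Ee^{-sd_1}=\mathbb Ee^{s\delta_0}\,\bigl(\mathbb Ee^{-sd_1}-\mathbb Ee^{-sd_1'}\bigr). \tag{9}$$

Suppose that some $v_{0,k}$ is not almost surely zero, and take the least such $k$. Multiply (9) by $k!/s^k$ and let $s\downarrow0$. The left side converges in $L^1$ to $\mathbb E[v_{1,k}\mid\mathcal G_0]-v_{0,k}$. The right side is not random, so this limit is a constant. It has mean zero, so it vanishes.

Thus $(v_{i,k})_{i\in\mathbb Z}$ is a stationary martingale. Backward martingale convergence and Kolmogorov's zero–one law give
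$$\|v_{0,k}\|_1=\|v_{-n,k}\|_1=\bigl\|\mathbb E[v_{0,k}\mid\mathcal G_{-n}]\bigr\|_1\longrightarrow0,$$
a contradiction.

All conditional moments of $\delta_0$ given $\mathcal G_0$ therefore equal the unconditional ones. A law with an exponential moment is determined by its moments, which proves independence. The left side of (9) now vanishes, so the Laplace transforms of $d_1$ and $d_1'$ agree on an interval and the two laws coincide. ∎

In particular, such a causal delay cannot turn one renewal process into a different one. For round-up embedders, the moment condition is automatic.

**Theorem 7 (Classification).** *A round-up embedder is stable and invisible, for some law of $\delta_0$, if and only if there is $\alpha>0$ such that*
$$\mathbb P\bigl(Q\cap[x,y]=\emptyset\bigr)=\frac{\bar F_\alpha(y)}{\bar F_\alpha(x)},\qquad0\le x\le y. \tag{10}$$
*The dwell is then $\mathrm{Exp}(\alpha)$.*

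*Proof.* Condition (10) says that $q_i(x)$ has the law $F_\alpha$ conditioned on $[x,\infty)$. Sufficiency is thus Lemma 1 with $\nu=\mathrm{Exp}(\alpha)$. Conversely, suppose that the embedder is stable and invisible.

*Step 1: the dwell has an exponential moment.* The variables $S_i=q_i(0)$ are i.i.d. They satisfy $S_i\le d_i'$, with strict inequality on the event $z_i>S_i$, which has positive probability. Hence we can fix $m$ with $\mathbb ES_1<m<\mu_d$.

For large $n$, the event
$$\Bigl\{\sum_{i\le n}d_i\le2\mu_dn,\quad\sum_{i\le n}S_i\le mn\Bigr\}$$
has probability at least $1/2$, and it is independent of $\delta_0$. If it occurs and $\delta_0>2\mu_dn$, then $z_i\le0$ and $d_i'=S_i$ for all $i\le n$. So
$$\mathbb P(\delta_0>2\mu_dn)\le2\,\mathbb P\Bigl(\sum_{i\le n}d_i'\le mn\Bigr).$$
The outputs are i.i.d. and nonnegative with mean $\mu_d>m$, so the right side decays exponentially by Chernoff's bound. Theorem 6, applied to the two-sided stationary extension, shows that $d_1'$ and $\delta_1$ are independent.

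*Step 2: the positive part of the dwell is exponential.* Let $p=\mathbb P(\delta_1>0)$. If $p=0$, then $d_1=d_1'\in Q$ almost surely. This is impossible, since $d_1$ lies in at most one of the two sets. So $p>0$.

Put $N(x)=\mathbb P(\delta_1\ge x)$ and $\psi(u)=\mathbb P(z_1\le-u)$. Since $z_1=d_1'-\delta_1$, the function $\psi$ is continuous and $\psi(0)>0$. On $\{z_1\le0\}$ the output is $S_1$, which is independent of $z_1$. Computing $\mathbb P(d_1'\in dx,\ z_1\le-u)$ in two ways gives
$$f(x)N(x+u)\,dx=\psi(u)\,\mathbb P(S_1\in dx),\qquad u\ge0. \tag{11}$$
Hence $N(x+u)\psi(0)=N(x)\psi(u)$ for almost every $x>0$, and by left continuity for all $x>0$.

Letting $x\downarrow0$ gives $N(u+)=p\,\psi(u)/\psi(0)$. So $N$ is continuous on $(0,\infty)$ and satisfies $N(x+u)=N(x)N(u)/p$ there. It follows that $N(x)=pe^{-\alpha x}$ for $x>0$, with $\alpha\in(0,\infty)$. By (11), $S_1\sim F_\alpha$.

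*Step 3: there is no atom at zero.* Put $\theta=(1-p)/(p\alpha)$. Given $z_1=x>0$, the output has the law of $q_1(x)$. Computing this conditional law from the independent pair $(d_1',\delta_1)$ gives, for almost every $x>0$ and all $y\ge x$,
$$\mathbb P(q_1(x)>y)=\frac{\bar F_\alpha(y)}{\bar F_\alpha(x)+\theta f_\alpha(x)} .$$
Since $q_1(x)\ge S_1$, the left side is at least $\bar F_\alpha(y)$. Thus $\theta f_\alpha(x)\le F_\alpha[0,x]$ almost everywhere.

If $\theta>0$, Gronwall's inequality forces $F_\alpha[0,x]=0$ for all $x$, which is absurd. So $\theta=0$, and (10) holds for almost every $x$. Monotonicity in $x$ and $y$ extends it to all $x\le y$. ∎

The right side of (10) is always positive. Hence no codebook with uniformly bounded gaps makes the round-up rule stable and invisible. In particular, dithering the lattices of [1] cannot do so.

Condition (10) asks the set in use to have the interval void probabilities of a Poisson process. It must therefore contain arbitrarily close points while staying away from the other set. On Poisson traffic we can determine exactly when this is possible.

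**Theorem 8 (The round-up ceiling).** *Let $F$ be exponential, and let $x^*=1.146\ldots$ be the positive root of $e^x=2+x$. A stable invisible round-up embedder with step $\Delta$ and dwell $\mathrm{Exp}(\alpha)$ exists if and only if*
$$\Delta\,(1/\mu_d+\alpha)\le x^*.$$
*In particular, one exists for some $\alpha>0$ if and only if $\Delta<x^*\mu_d$.*

*Proof.* Rescale time so that $1/\mu_d+\alpha=1$. By Theorem 7, we need a codebook in which $Q$ misses each closed interval of length $t$ in $[0,\infty)$ with probability $e^{-t}$.

*Necessity.* Let $J=[h,2h]$. For a set that misses $J$, let $A\le h$ and $A'$ be the lengths of the empty stretches of $[0,\infty)$ adjoining $J$ on the left and right. Call the set *open around $J$* if it misses $J$ and $A+A'\ge h$. For $0\le u<h$ and $v\ge0$,
$$\mathbb P(Q\cap J=\emptyset,\ A>u,\ A'>v)=e^{-(h+u+v)}.$$
So $Q$ is open around $J$ with probability $(1+h)e^{-2h}$.

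Let $r$ be the first point of $Q_0\cup Q_1$ in $[h,\infty)$. Almost surely $r\notin\{h,2h\}$. The set that does not contain $r$ misses $[h,r]\cup(r-h,r+h)$, so it is open around $J$. That set is in use with probability $1/2$. Hence $(1+h)e^{-2h}\ge1/2$, which is $e^\Delta\le2+\Delta$.

*Sufficiency.* It is enough to take $\Delta=x^*$. Place on the line a stationary sequence of blocks with i.i.d. $\mathrm{Exp}(1)$ lengths, separated by empty intervals of length $\Delta/2$. Assign the blocks alternately to $Q_0$ and $Q_1$, choosing the parity by a fair coin.

The codewords of a block are its two endpoints and the epochs inside it of a renewal process started at its left end. The steps $Z$ of this process have density $e^x/(e^\Delta-1)$ on $(0,\Delta)$. We compute the intensity of gaps of length $x$ between consecutive points of $Q_w$.

Blocks of $Q_w$ occur at rate $1/(2+\Delta)=e^{-\Delta}$. The gap between two such blocks has law $\Delta+\mathrm{Exp}(1)$. This gives intensity $e^{-x}$ for $x>\Delta$.

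By memorylessness, the gaps inside a block are successive copies of $\min(Z,E)$, with $E\sim\mathrm{Exp}(1)$ independent of $Z$, up to and including the first copy with $E<Z$. For $0<x<\Delta$,
$$\mathbb P(\min(Z,E)>x)=\frac{e^{\Delta-x}-1}{e^\Delta-1},\qquad\mathbb P(E<Z)=\frac{e^\Delta-1-\Delta}{e^\Delta-1}=\frac1{e^\Delta-1}.$$
By Wald's identity, the mean number of gaps per block with length in $dx$ is $e^{\Delta-x}dx$. Multiplying by the block rate gives intensity $e^{-x}$ for $x<\Delta$ as well.

By stationarity, $Q_w$ misses an interval of length $t$ with probability $\int_0^\infty(x-t)^+e^{-x}dx=e^{-t}$. Restricting both sets to $[0,\infty)$ gives the codebook. ∎

On Poisson traffic, always taking the nearest codeword thus lowers the invisible ceiling from $1.386\,\mu_d$ to $1.146\,\mu_d$.

## V. Numerical Evaluation

The values in this section are computed from the formulas above and from statistics reported in [1]. No simulation is involved.

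### A. Synthetic backgrounds

Table II uses the exponential law and the four synthetic backgrounds of [1]. Each has mean 20 ms, so the fixed-lattice ceiling is 80 ms in every row.

**Table II. Ceiling on the step of a stable invisible embedder.**

| Background | Ceiling (ms) | Source |
|---|---|---|
| Exponential | 27.7 | Theorem 5(a) |
| Lognormal, coefficient of variation 0.5 | 20.8 | Theorem 5(a) |
| Lognormal, coefficient of variation 1.0 | 24.2 | Theorem 5(a) |
| Gamma, shape 2 | between 13.8 and 29.7 | Theorem 4(a), Lemma 2(a) |
| Weibull, shape 1.2 | 0 | Theorem 5(b) |

The lower bound in the gamma row holds because the hazard rate of $F_\alpha$ is below $0.1+\alpha$ per ms.

With $\sigma_\xi=2$ ms and $\epsilon=10^{-2}$, the decoding floor is 20.6 ms. For the first lognormal, the window $[20.6,80)$ of [1] shrinks to $[20.6,20.8)$. On Poisson traffic at $\Delta=20.6$ ms, the embedder of Theorem 4 has mean dwell 58 ms, and the best invisible round-up embedder has 177 ms.

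### B. Real traces

The traces of [1] are correlated, so our constructions do not apply to them. The bound $\mathbb P(d_i'<h)\le1/2$ does apply, and it limits any invisible embedder to twice the median IPD (Table III).

**Table III. Upper bounds from the pooled, filtered trace statistics of [1], in ms.**

| Trace | Fixed-lattice ceiling | Upper bound on an invisible step |
|---|---|---|
| Tor browsing | 158.45 | 20.76 |
| Tor file-transfer | 92.31 | 6.32 |
| VPN audio | 76.99 | 40.46 |
| NonTor audio | 142.62 | 61.74 |

For Tor file-transfer, the steps 8, 12 and 16 ms tested in [1] all exceed the bound. At those steps no codebook can reproduce even the marginal IPD law of the trace.

## VI. Conclusion

On i.i.d. traffic with a long-tailed or log-convex density, a delay-only embedder can be stable, give every bit a fixed jitter margin, and leave the traffic law exactly unchanged. The step must be below twice the shortest-half length, and every such step is feasible. For superexponential tails the three properties are incompatible. The round-up rule can be invisible, but only with Poisson void probabilities and exponential dwell, and on Poisson traffic it falls short of the best ceiling.

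These results assume a known background law, fresh keys, one bit per packet, no look-ahead, and an observer who sees only the output IPDs. They do not bound schemes that tolerate symbol errors and code across packets.

Three problems remain open. The first is the exact ceiling for exponential-type tails that are not log-convex, such as the gamma law in Table II. The second is the optimal overflow exponent for the lognormal, where our construction may use a very large dwell. The third is whether stable invisible embedding with a margin is possible on Markov-modulated traffic.
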